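\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\q}{\mathsf q}
\newcommand{\gap}{\lambda_{\mathrm{gap}}}
\newcommand{\ls}{\lambda_{\mathrm{LS}}}
\newcommand{\ess}{\lambda_{\mathrm{ess}}}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\vs}{v_{\mathrm s}}
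\newcommand{\Isym}{I_{\mathrm{sym}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Finite-time concentration of Stratonovich-type functionals\\ with the exact large deviation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bebon, Godec and Rohde recently bounded the tails of $\overline J_t=t^{-1}\int_0^tU(X_s)\circ\dd X_s$ for ergodic diffusions at all finite times. Their exponent comes from a symmetrized generator and can fall short of the large deviation rate by an arbitrarily large factor, even under detailed balance. For elliptic diffusions with a Poincar\'e inequality, we replace it by the exact exponent over an explicit range of tilts. The price is a time-independent prefactor that involves neither eigenfunctions nor the dimension. If the effective potential of the symmetrized generator is bounded by $\kappa$ times the spectral gap, with $\kappa<1$, the prefactor is at most $(1-\kappa)^{-6}$. An example shows that no time-independent prefactor need exist at $\kappa=1$. For bounded potentials, a logarithmic Sobolev inequality removes the restriction on the tilt. Again for bounded potentials, the Poincar\'e inequality alone gives confidence radii, at every level, equal to the large deviation radius plus an explicit term of order $1/t$. Bounded state-dependent noise and density-type terms are allowed.
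\end{abstract}

\section{Introduction}

\subsection{Motivation: The cost of symmetrization}

Work, heat and entropy production along a diffusive path are Stratonovich integrals. Large deviation theory gives the exact rate at which their fluctuations become improbable, but only as $t\to\infty$. Error bars for an observed trajectory require an inequality at a given time.

Bebon, Godec and Rohde \cite[Theorem 4.2]{BGR} proved such an inequality. If $\mu$ is the invariant law, $\nu$ the initial law and $m$ the stationary mean, then
\begin{equation}\label{eq:old}
\Pp^\nu(\overline J_t-m\ge a)\le N_\nu\,\e^{-t\Isym(a)},
\qquad N_\nu\equiv\|\dd\nu/\dd\mu\|_{L^2(\mu)} .
\end{equation}
Here $\Isym$ is the Legendre transform of $\Lambda(k)$, the top of the spectrum of the centered and \emph{symmetrized} tilted generator. The true exponent is the scaled cumulant generating function $\psi(k)\le\Lambda(k)$, whose Legendre transform is $I\ge\Isym$. When principal eigenfunctions exist, $\psi(k)=\Lambda(k)$ only if the antisymmetric part of the tilted generator annihilates the symmetrized ground state \cite[Proposition 3.6]{BGR}. Wherever $I>\Isym$, the bound \eqref{eq:old} loses a factor that is exponential in $t$. We show how to reduce this loss to a factor that does not depend on $t$, and we estimate that factor by the quantities already used in \cite{BGR}.

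\subsection{Preview of proof strategy and main results}

We treat currents and densities together through
\[
\overline A_t=\frac1t\int_0^tV(X_s)\,\dd s+\frac1t\int_0^tU(X_s)\circ\dd X_s,
\qquad S_t=t(\overline A_t-m).
\]
The symmetrized tilted generator is a Schr\"odinger operator with effective potential $k(W-m)+k^2Q$. Here $W=V+\vs\cdot U$ and $Q=U\cdot DU$, where $\vs$ is the local mean velocity and $D$ the diffusion matrix.

\subsubsection*{A growing solution is spread out}
The $L^2$ norm of a solution $u_t\ge0$ of the Feynman--Kac equation can increase only when the symmetrized quadratic form is non-negative at $u_t$. This bounds the Dirichlet energy of $u_t$, and a functional inequality then gives $\|u_t\|_{L^2}\le R\|u_t\|_{L^1}$. We use the symmetrized form to control this ratio, instead of using it to bound the growth rate.

\subsubsection*{Two spread-out functions overlap}
For $z>\psi(k)$, the adjoint resolvent provides a function $\ell$ that is equally spread out and satisfies $\langle\ell,u_t\rangle\le\e^{zt}\langle\ell,u_0\rangle$. After a mixing time, any two spread-out functions have an overlap that is bounded below. Hence $\langle\ell,u_t\rangle$ controls $\|u_t\|_{L^2}$ whenever this norm is increasing. Letting $z\downarrow\psi(k)$ gives the exact exponent.

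\subsubsection*{Summary of main results}
All results are proved under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}. These require an elliptic diffusion with spectral gap $\gap>0$, some integrability, and finiteness of $\Lambda$ near $0$.
\begin{itemize}
\item For $k$ in an interval $\cK$ around $0$, defined through the symmetrized form alone,
\[
\E^\nu[\e^{kS_t}]\le N_\nu C(k)\,\e^{t\psi(k)}\qquad\text{for all }t\ge0
\]
(Theorem~\ref{thm:mgf}). For $0<a<\sup_\cK\psi'$ this gives \eqref{eq:old} with $I$ in place of $\Isym$, up to the factor $C$, and the rate $I(a)$ cannot be improved for any $\nu$ with $N_\nu<\infty$ (Theorem~\ref{thm:tail}).
\item If $|k||W-m|+k^2Q\le\kappa\gap$ with $\kappa<1$, then $C(k)\le(1-\kappa)^{-6}$ (Theorem~\ref{thm:poincare}). The threshold $\kappa=1$ is optimal (Proposition~\ref{prop:sharp}).
\item Suppose that $\Lambda$ is finite everywhere. Then $\cK=\R$ if the symmetric part of the generator has discrete spectrum or satisfies a logarithmic Sobolev inequality. In the second case $C(k)$ is explicit (Theorem~\ref{thm:lsi}).
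\item If $W$ and $Q$ are bounded, then for all $t,y>0$, outside an event of probability at most $N_\nu\e^{-y}$,
\[
\overline A_t-m\le I^{-1}\Bigl(\frac yt\Bigr)+\frac{\tilde\sigma\,(5\sqrt y+3y)}{t\sqrt{\gap}},
\]
with the explicit constant $\tilde\sigma$ of \eqref{eq:sigma} (Theorem~\ref{thm:ci}).
\end{itemize}

\paragraph{Relation to previous work}
The closest work is \cite{BGR}, with its companion \cite{BG}, and we take the symmetrized form for currents from there. For densities, symmetrization goes back to Wu \cite{Wu}; explicit bounds are in \cite{Lez,CG,GLWY}. Birrell and Rey-Bellet \cite{BR}, Huang and Li \cite{HL} and, most recently, Zhu \cite{Zhu} use the antisymmetric part of the generator to prove Bernstein inequalities for densities. Their ergodicity assumptions are weaker than ours, but their exponents are not the large deviation rate. Zhu also works with the Laplace transform in time of the moment generating function, and with the opposite tilt.

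For finite Markov chains, the exact rate with a time-independent prefactor follows from Perron--Frobenius theory \cite{DZ,WH,MA}, the prefactor being expressed through the eigenvector. Kontoyiannis and Meyn \cite{KM1,KM2} obtain exact asymptotics for density-type functionals on general state spaces, again in terms of eigenfunctions. For the asymptotic theory of currents see \cite{CT,GM}. On $\R^d$ the eigenfunctions are unknown and need not be bounded. Our contribution is a finite-time bound that avoids them, together with its optimal range under a Poincar\'e inequality.

Several ingredients are classical. Comparing $L^2$ and $L^1$ norms through the energy is the idea behind Nash and super-Poincar\'e inequalities \cite{Wang}. Inserting a mixing interval is standard in large deviation theory \cite{BD}. Reverse hypercontractivity is due to Borell \cite{Bor} (see also \cite{MOS}), and the construction of eigenfunctions from resolvents follows the Krein--Rutman argument.

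\paragraph{Organization of the manuscript}
Section~\ref{sec:setup} states the assumptions and Section~\ref{sec:fk} proves the semigroup estimate. Section~\ref{sec:general} derives the general inequalities, which Section~\ref{sec:explicit} makes explicit. Section~\ref{sec:uq} treats confidence intervals.

\section{Setup: dynamics and observables}\label{sec:setup}

\subsection{The diffusion}
Let $(X_t)$ be the diffusion on $\R^d$ with generator $\cL=b\cdot\nabla+\nabla\cdot D\nabla$, semigroup $(P_t)$ and invariant probability measure $\mu$. We write $\mu(f)=\int f\,\dd\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the (operator) norm of $L^2(\mu)$. Adjoints are taken in $L^2(\mu)$. Put
\[
\Gamma(f)=\nabla f\cdot D\nabla f,\qquad \cE(f)=\mu(\Gamma(f)),\qquad
D(\cE)=\{f\in L^2(\mu)\cap H^1_{\mathrm{loc}}:\cE(f)<\infty\}.
\]
The self-adjoint operator associated with $\cE$ is denoted by $-\cL_S$.

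\begin{assumption}[Dynamics]\label{ass:dyn}
The drift $b$ is locally Lipschitz. The matrix field $D$ is smooth, bounded, symmetric and positive definite at every point. The process does not explode, and $\mu$ has a smooth, strictly positive density $\ps$. For some $\gap>0$,
\begin{equation}\label{eq:PI}
\gap\Var_\mu(f)\le\cE(f),\qquad f\in D(\cE).
\end{equation}
\end{assumption}

The local mean velocity $\vs=b-D\nabla\log\ps$ satisfies $\nabla\cdot(\ps\vs)=0$, by invariance of $\mu$. Initial laws $\nu$ always satisfy $N_\nu<\infty$. Only where stated, we also assume the logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
\ls\Ent_\mu(f^2)\le2\cE(f),\qquad f\in D(\cE),
\end{equation}
with $\ls>0$ and $\Ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$.

The next lemma is standard. We include the proof because we do not assume reversibility. The notation $\|f\|_p=\mu(|f|^p)^{1/p}$ is used also for $p<1$.

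\begin{lemma}[Mixing estimates]\label{lem:mix}
For $f\in L^2(\mu)$ we have $\|P_tf-\mu(f)\|\le\e^{-\gap t}\|f-\mu(f)\|$. If \eqref{eq:LSI} holds and $\tau=\ls^{-1}\log3$, then for all non-negative $f,g\in L^2(\mu)$,
\begin{equation}\label{eq:reverse}
\langle g,P_\tau f\rangle\ge\|g\|_{2/3}\|f\|_{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
By density, and by adding a constant in the first claim, we may take $f$ continuous with values in a compact subinterval of $(0,\infty)$. By interior regularity, $u_t=P_tf$ is a classical solution of $\partial_tu=\cL u$ for $t>0$. Thus $s\mapsto u_{t-s}(X_s)$ is a bounded continuous martingale with bracket $2\Gamma(u_{t-s})(X_s)\,\dd s$. It\^o's formula under $\Pp^\mu$ gives, for $\Phi\in C^2(0,\infty)$,
\[
\mu(\Phi(u_t))=\mu(\Phi(f))-\int_0^t\mu\bigl(\Phi''(u_s)\Gamma(u_s)\bigr)\,\dd s .
\]
The choice $\Phi(u)=u^2$ and \eqref{eq:PI} prove the first claim.

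For the second we follow Gross \cite{Gross}. Let $p=p(t)=1-\frac13\e^{2\ls t}$, so that $p'=-2\ls(1-p)$. Away from the zero of $p$, the function $\log\|u_t\|_{p(t)}$ is locally absolutely continuous, with derivative
\[
\frac{p'\Ent_\mu(u_t^p)+4(1-p)\cE(u_t^{p/2})}{p^2\mu(u_t^p)}\ge0
\]
by \eqref{eq:LSI}. It extends continuously across $p=0$. Hence $\|P_\tau f\|_{-2}\ge\|f\|_{2/3}$. The reverse H\"older inequality $\langle g,h\rangle\ge\|g\|_{2/3}\|h\|_{-2}$ now gives \eqref{eq:reverse}.
\end{proof}

\subsection{The functionals and their two exponents}
Let $U\in C^1(\R^d;\R^d)$, and let $V$ be a locally bounded Borel function. Define $\overline A_t$, $S_t$, $W$ and $Q$ as in the introduction, with $m=\mu(W)$, and put $\bar W=W-m$. On the space $H^1_c$ of compactly supported $H^1$ functions, set
\[
\q_k(f)=\mu\bigl((k\bar W+k^2Q)f^2\bigr)-\cE(f),\qquad
\Lambda(k)=\sup\{\q_k(f):f\in H_c^1,\ \|f\|=1\}.
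\]
For $V=0$, the function $km+\Lambda(k)$ is the exponent $\Lambda^J(k)$ of \cite{BGR}.

\begin{assumption}[Observable]\label{ass:obs}
The functions $V$, $W$, $Q$ and $b\cdot U+\nabla\cdot(DU)$ belong to $L^1(\mu)$, and $\Lambda$ is finite in a neighborhood of $0$.
\end{assumption}

The last condition holds, for example, if $W$ and $Q$ are bounded. Assumptions~\ref{ass:dyn} and~\ref{ass:obs} are in force throughout.

As in \cite[Proposition 2.1]{BGR}, $\E^\mu[S_t]=0$. Indeed, the Stratonovich integral is the sum of a martingale with bracket $2Q(X_s)\,\dd s$ and the time integral of
\[
b\cdot U+\nabla\cdot(DU)=\vs\cdot U+\ps^{-1}\nabla\cdot(\ps DU).
\]
The last term has $\mu$-mean zero, because $\ps DU$ and its divergence are Lebesgue integrable. By Jensen's inequality, $M_k(t)\equiv\E^\mu[\e^{kS_t}]\ge1$.

\begin{definition}[Exact exponent and rate]
For $k\in\R$ and $a,y>0$, let
\[
\psi(k)=\limsup_{t\to\infty}\frac{\log M_k(t)}t,\qquad
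I(a)=\sup_{k\ge0}\,[ka-\psi(k)],\qquad
I^{-1}(y)=\inf_{k>0}\frac{y+\psi(k)}k .
\]
\end{definition}
The function $\psi$ is convex and non-negative with $\psi(0)=0$, and $I^{-1}$ is the generalized inverse of $I$.

\section{Feynman--Kac semigroups and a norm bound with the exact exponent}\label{sec:fk}

\subsection{Tilted generators and localization}
Let $P_t^kf(x)=\E^x[\e^{kS_t}f(X_t)]$. For an open ball $B$ with exit time $\zeta_B$, let
\[
P_t^{k,B}f(x)=\E^x[\e^{kS_t}f(X_t);\,t<\zeta_B].
\]
By the Girsanov and Feynman--Kac formulas, $(P_t^{k,B})$ is generated by
\[
\cL_k=b\cdot(\nabla+kU)+(\nabla+kU)\cdot D(\nabla+kU)+k(V-m)
\]
with Dirichlet boundary conditions. On $B$ this operator is uniformly elliptic with bounded coefficients. We use the following standard facts about such operators \cite[Chapters 1, 4 and 6]{Ouh}. The semigroup is strongly continuous and analytic on $L^2(B,\mu)$. Its kernel is bounded and almost everywhere positive for each $t>0$. The generator and its adjoint have domains in $H_0^1(B)$ and are associated with the form
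\[
\langle\cL_kf,g\rangle=-\mu\bigl((\nabla g-kgU)\cdot D(\nabla f+kfU)\bigr)+\mu(g\,\vs\cdot\nabla f)+k\mu(\bar Wfg).
\]
Since $\nabla\cdot(\ps\vs)=0$, both have quadratic form $\q_k$; compare \cite[Corollary 3.1]{BGR}.

We extend functions on $B$ by zero. As $B\uparrow\R^d$, the kernels increase to that of $P_t^k$, which is therefore positive almost everywhere. Passing to the limit in $\|P_t^{k,B}\|\le\e^{t\Lambda(k)}$ recovers the bound of \cite{BGR,Wu}:
\begin{equation}\label{eq:LP}
\|P_t^k\|\le\e^{t\Lambda(k)},\qquad\text{and hence}\qquad0\le\psi\le\Lambda .
\end{equation}

\subsection{Functions on which the form is non-negative}

\begin{definition}[Admissible tilts]
Let $R(k)$ be the smallest $R\in[1,\infty]$ such that
\begin{equation}\label{eq:R}
\|f\|\le R\,\mu(|f|)\qquad\text{for all $f\in H_c^1$ with }\q_k(f)\ge0 .
\end{equation}
We call $k$ \emph{admissible} if $R(k)$ and $L(k)\equiv\Lambda(k)+\Lambda(-k)$ are finite. The interior of the set of admissible tilts is denoted by $\cK$.
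\end{definition}

Let $\ess$ be the bottom of the essential spectrum of $-\cL_S$, with $\ess=\infty$ if the spectrum is discrete.

\begin{lemma}[Bounds on $R$]\label{lem:R}
Let $K(k)=\min\{\Lambda(2k),\ \esssup(k\bar W+k^2Q)\}$.
\begin{enumerate}
\item[(i)] If $K(k)<\gap$, then $R(k)^2\le(1-K(k)/\gap)^{-1}$.
\item[(ii)] If \eqref{eq:LSI} holds, then $R(k)\le\e^{K(k)/\ls}$.
\item[(iii)] If $K(k)<\ess$, then $R(k)<\infty$.
\end{enumerate}
Moreover, $\cK$ is an interval containing $0$, and $R$ is locally bounded on $\cK$.
\end{lemma}

\begin{proof}
Since $Q\ge0$, for $\theta\ge1$ we have
\begin{equation}\label{eq:dilate}
\q_{\theta k}(f)\ge\theta\,\q_k(f)+(\theta-1)\cE(f).
\end{equation}
Let $\|f\|=1$ and $\q_k(f)\ge0$. The definition of $\q_k$, and \eqref{eq:dilate} with $\theta=2$, give $\cE(f)\le K(k)$.

Applying \eqref{eq:PI} to $|f|$ yields $1-\mu(|f|)^2\le K(k)/\gap$, which is (i). Jensen's inequality for the probability measure $f^2\mu$ gives $\Ent_\mu(f^2)\ge-2\log\mu(|f|)$, and (ii) follows from \eqref{eq:LSI}. If $R(k)=\infty$, there are unit vectors $f_n$ with $\cE(f_n)\le K(k)$ and $\mu(|f_n|)\to0$. They converge weakly to $0$, so $\liminf_n\cE(f_n)\ge\ess$ by the spectral theorem. This proves (iii).

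By \eqref{eq:dilate}, $R(\theta k)\ge R(k)$ and $\Lambda(\theta k)\ge\theta\Lambda(k)$ for $\theta\ge1$. The admissible set is therefore an interval, and $R$ is locally bounded in its interior. Since $\Lambda$ is finite near $0$, the second inequality also gives $\Lambda(k)\to0$ as $k\to0$. So $0\in\cK$ by (i).
\end{proof}

For the rest of this section, fix an admissible $k$ and write $R=R(k)$. For $z>0$ define, on non-negative functions,
\[
G_z=\int_0^\infty\e^{-zt}P_t^k\,\dd t,\qquad\text{and let}\qquad
\widehat M(z)=\int_0^\infty\e^{-zt}M_k(t)\,\dd t .
\]
Then $\mu(G_z\one)=\mu(G_z^*\one)=\widehat M(z)\ge1/z$, and $\widehat M(z)<\infty$ for $z>\psi(k)$.

\begin{lemma}[Resolvent estimates]\label{lem:res}
If $z>0$ and $\widehat M(z)<\infty$, then
\[
\|G_z\one\|\le R\,\widehat M(z),\qquad\|G_z^*\one\|\le R\,\widehat M(z),\qquad\|G_z\|\le R^2\widehat M(z).
\]
\end{lemma}

\begin{proof}
The kernel of $P_1^{k,B}$ is bounded, so $\|P_{t+2}^{k,B}\|\le c_BM_k(t)$ for a constant $c_B$. Hence $G_z^B=\int_0^\infty\e^{-zt}P_t^{k,B}\,\dd t$ converges absolutely and is the resolvent of the Dirichlet generator.

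For $0\le f\in L^2(\mu)$, the function $g=G_z^Bf\ge0$ satisfies $z\|g\|^2-\q_k(g)=\langle f,g\rangle$. If $\q_k(g)\ge0$, then $\|g\|\le R\mu(g)$. Otherwise $\|g\|\le\|f\|/z$. Letting $B\uparrow\R^d$, we obtain
\[
\|G_zf\|\le\max\{R\,\mu(G_zf),\ \|f\|/z\}.
\]
The same holds for $G_z^*$. The choice $f=\one$ gives the first two estimates. The third follows from $\mu(G_zf)=\langle G_z^*\one,f\rangle\le R\widehat M(z)\|f\|$ and the positivity of $G_z$.
\end{proof}

\subsection{Bounding the Feynman--Kac norm}

\begin{lemma}[Overlap]\label{lem:overlap}
Let $f,g\ge0$ satisfy $\mu(f)=\mu(g)=1$ and $\|f\|,\|g\|\le R$. Then $\langle g,P_\tau^kf\rangle\ge\gamma$ for each of the following pairs $(\tau,\gamma)$:
\begin{enumerate}
\item[(a)] $\tau=0$ and $\gamma=2-R^2$, provided $R^2<2$;
\item[(b)] $\tau=2\gap^{-1}\log R$ and $\gamma=R^{-6}\e^{-\tau\Lambda(-k)}$;
\item[(c)] $\tau=\ls^{-1}\log3$ and $\gamma=R^{-8}\e^{-\tau\Lambda(-k)}$, provided \eqref{eq:LSI} holds.
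\end{enumerate}
In each case $0<\gamma\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mix},
\[
\langle g,P_\tau f\rangle=1+\langle g-1,P_\tau(f-1)\rangle\ge1-\e^{-\gap\tau}(R^2-1).
\]
For $\tau=0$ this is (a). For the time in (b), the right-hand side equals $R^{-2}$. The Cauchy--Schwarz inequality on path space and \eqref{eq:LP} then give
\[
R^{-4}\le\langle g,P_\tau f\rangle^2\le\langle g,P_\tau^kf\rangle\langle g,P_\tau^{-k}f\rangle\le\langle g,P_\tau^kf\rangle\,R^2\e^{\tau\Lambda(-k)},
\]
which is (b).

For (c), H\"older's inequality gives $1=\mu(f)\le\mu(f^{1/3})^{3/5}\mu(f^2)^{2/5}$. Thus $\|\sqrt f\|_{2/3}^2=\mu(f^{1/3})^3\ge R^{-4}$, and likewise for $g$. By \eqref{eq:reverse} and Cauchy--Schwarz,
\[
R^{-8}\le\langle\sqrt g,P_\tau\sqrt f\rangle^2\le\langle g,P_\tau^kf\rangle\,M_{-k}(\tau)\le\langle g,P_\tau^kf\rangle\,\e^{\tau\Lambda(-k)}.\qedhere
\]
\end{proof}

\begin{proposition}[Norm bound]\label{prop:norm}
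Let $(\tau,\gamma)$ be as in Lemma~\ref{lem:overlap}, and let $z>0$ satisfy $\widehat M(z)<\infty$. Then for all $t\ge0$,
\[
\|P_t^k\one\|\le\frac R\gamma\,\e^{z(t+\tau)},\qquad
\|P_t^k\|\le\frac{R^2}\gamma\,\e^{z(t+\tau)} .
\]
\end{proposition}

\begin{proof}
Put $\ell=G_z^*\one/\widehat M(z)$. Then $\mu(\ell)=1$, and $\|\ell\|\le R$ by Lemma~\ref{lem:res}. For $s\ge0$,
\begin{equation}\label{eq:super}
(P_s^k)^*\ell=\frac{\e^{zs}}{\widehat M(z)}\int_s^\infty\e^{-zt}(P_t^k)^*\one\,\dd t\le\e^{zs}\ell .
\end{equation}
Fix $0\le f\in L^2(\mu)$ and a ball $B$, and let $u_t=\e^{-zt}P_t^{k,B}f$. The function $\|u_t\|^2$ is continuous on $[0,\infty)$, and for $t>0$,
\[
\frac12\frac{\dd}{\dd t}\|u_t\|^2=\q_k(u_t)-z\|u_t\|^2 .
\]
Suppose that this derivative is non-negative at a time $t$ with $u_t\ne0$. Then $\q_k(u_t)\ge0$, so $\|u_t\|\le R\mu(u_t)$ by \eqref{eq:R}. Apply Lemma~\ref{lem:overlap} to $u_t/\mu(u_t)$ and $\ell$, and then use $u_t\le\e^{-zt}P_t^kf$ and \eqref{eq:super}:
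\[
\frac\gamma R\|u_t\|\le\gamma\,\mu(u_t)\le\langle\ell,P_\tau^ku_t\rangle
\le\e^{-zt}\langle\ell,P_{t+\tau}^kf\rangle\le\e^{z\tau}\langle\ell,f\rangle .
\]
Hence the derivative is negative whenever $\|u_t\|>R\gamma^{-1}\e^{z\tau}\langle\ell,f\rangle$. It follows that
\[
\|u_t\|\le\max\bigl\{\|f\|,\ R\gamma^{-1}\e^{z\tau}\langle\ell,f\rangle\bigr\}\qquad\text{for all }t\ge0 .
\]
Let $B\uparrow\R^d$. The choice $f=\one$ gives the first bound. The second follows from $\langle\ell,f\rangle\le R\|f\|$ and the positivity of $P_t^k$.
\end{proof}

\subsection{Principal eigenfunctions}
The upper bound did not use eigenfunctions. We need them to show that its exponent is attained.

\begin{lemma}[Existence and uniqueness]\label{lem:eigen}
There are almost everywhere positive functions $r_k,\ell_k$ with $\mu(r_k)=\mu(\ell_k)=1$ and $\|r_k\|,\|\ell_k\|\le R$ such that, for all $t\ge0$,
\[
P_t^kr_k=\e^{t\psi(k)}r_k,\qquad(P_t^k)^*\ell_k=\e^{t\psi(k)}\ell_k .
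\]
Every $r\in L^2(\mu)$ with $P_1^kr=\e^{\psi(k)}r$ is a multiple of $r_k$.
\end{lemma}

\begin{proof}
Write $\psi=\psi(k)$. We first show that $\widehat M(z)\to\infty$ as $z\downarrow\psi$. If $\psi=0$, this follows from $\widehat M(z)\ge1/z$. Suppose that $\psi>0$ and $\widehat M(\psi)<\infty$. Then $G_\psi$ is bounded by Lemma~\ref{lem:res}, and by Tonelli's theorem
\[
\widehat M(\psi-\varepsilon)=\sum_{n\ge0}\varepsilon^n\langle\one,G_\psi^{n+1}\one\rangle<\infty
\]
for small $\varepsilon>0$. Proposition~\ref{prop:norm} with $z=\psi-\varepsilon$ then contradicts the definition of $\psi$.

The functions $g_z=G_z\one/\widehat M(z)$ are non-negative, have mean $1$ and norm at most $R$, and satisfy
\[
g_z-\e^{-zt}P_t^kg_z=\frac1{\widehat M(z)}\int_0^t\e^{-zs}P_s^k\one\,\dd s\longrightarrow0
\qquad\text{in $L^2(\mu)$ as }z\downarrow\psi .
\]
Take $r_k$ to be a weak limit point, and construct $\ell_k$ from the adjoint in the same way. Both are positive because the kernel of $P_1^k$ is.

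Given $r$ as in the statement, choose $c$ so that $f=r-cr_k$ is orthogonal to $\ell_k$. The two sides of $\e^\psi|f|=|P_1^kf|\le P_1^k|f|$ have the same integral against $\ell_k$, so equality holds almost everywhere. Since the kernel is positive, $f$ has constant sign. Orthogonality to $\ell_k$ then forces $f=0$.
\end{proof}

\section{General concentration inequalities with the exact rate}\label{sec:general}

For admissible $k$, let $C(k)$ be the smallest applicable number among
\begin{equation}\label{eq:C}
\frac{R(k)}{2-R(k)^2}\ \ \text{if }R(k)^2<2,\qquad
R(k)^{7+2L(k)/\gap},\qquad
R(k)^9\,3^{L(k)/\ls}\ \ \text{if \eqref{eq:LSI} holds}.
\end{equation}
The middle expression always applies, and Lemma~\ref{lem:R} bounds $R(k)$.

\begin{theorem}[Moment generating function]\label{thm:mgf}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}, let $k$ be admissible. For every $\nu$ with $N_\nu<\infty$ and every $t\ge0$,
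\begin{equation}\label{eq:mgf}
\E^\nu[\e^{kS_t}]\le N_\nu\,C(k)\,\e^{t\psi(k)} .
\end{equation}
Conversely, $\inf_{t\ge0}\e^{-t\psi(k)}\E^\nu[\e^{kS_t}]>0$ for every such $\nu$. Moreover, there is an initial law $\nu_k$ with $N_{\nu_k}\le R(k)$ and $\E^{\nu_k}[\e^{kS_t}]=\e^{t\psi(k)}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $z\downarrow\psi(k)$ in Proposition~\ref{prop:norm}, and use $\e^{\tau\psi(k)}\le\e^{\tau\Lambda(k)}$. For the three pairs in Lemma~\ref{lem:overlap}, the factor $R\gamma^{-1}\e^{\tau\Lambda(k)}$ equals the three expressions in \eqref{eq:C}. Thus
\begin{equation}\label{eq:norms}
\|P_t^k\one\|\le C(k)\e^{t\psi(k)},\qquad\|P_t^k\|\le R(k)C(k)\e^{t\psi(k)} .
\end{equation}
With $g=\dd\nu/\dd\mu$ we have $\E^\nu[\e^{kS_t}]=\langle g,P_t^k\one\rangle$, and \eqref{eq:mgf} follows.

For the converse, the inequality $n\ge r_k-(r_k-n)_+$ and \eqref{eq:norms} give
\[
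n\,\e^{-t\psi(k)}\E^\nu[\e^{kS_t}]\ge\langle g,r_k\rangle-N_\nu R(k)C(k)\,\|(r_k-n)_+\| .
\]
The right-hand side does not depend on $t$ and is positive for large $n$. Finally, take $\nu_k=\ell_k\mu$.
\end{proof}

\begin{theorem}[Concentration at the large deviation rate]\label{thm:tail}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}, $\psi$ is continuously differentiable on $\cK$ and $\psi'(0)=0$. Let $a_+=\sup_\cK\psi'$ and $0<a<a_+$, and choose $k_a\in\cK$ with $\psi'(k_a)=a$. For every $\nu$ with $N_\nu<\infty$ and every $t>0$,
\begin{equation}\label{eq:tail}
\Pp^\nu(\overline A_t-m\ge a)\le N_\nu\,C(k_a)\,\e^{-tI(a)} .
\end{equation}
The rate is exact:
\begin{equation}\label{eq:exact}
\lim_{t\to\infty}\frac1t\log\Pp^\nu(\overline A_t-m\ge a)=-I(a).
\end{equation}
If $\cK=\R$, then \eqref{eq:exact} also holds for $a>a_+$, where $I(a)=\infty$.
\end{theorem}

\begin{proof}
\emph{Differentiability.} Fix $k\in\cK$ and $\varepsilon>0$ with $k\pm\varepsilon\in\cK$. For $|h|\le\varepsilon/2$ and $s\in\R$,
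\[
|\e^{hs}-1-hs|\le c_\varepsilon h^2(\e^{\varepsilon s}+\e^{-\varepsilon s}).
\]
The operators $P_1^{k\pm\varepsilon}$ are bounded, so $h\mapsto P_1^{k+h}$ is differentiable at $0$ in operator norm.

The functions $r_{k+h}$ are bounded in $L^2(\mu)$ by Lemmas~\ref{lem:R} and~\ref{lem:eigen}. The function $\psi$ is finite and convex on $\cK$, hence continuous there. Every weak limit point $r$ of $r_{k+h}$ as $h\to0$ therefore satisfies $P_1^kr=\e^{\psi(k)}r$ and $\mu(r)=1$. By uniqueness, $r_{k+h}\to r_k$ weakly. Now divide the identity
\[
\bigl(\e^{\psi(k+h)}-\e^{\psi(k)}\bigr)\langle\ell_k,r_{k+h}\rangle=\langle\ell_k,(P_1^{k+h}-P_1^k)\,r_{k+h}\rangle
\]
by $h$ and let $h\to0$. Since $\langle\ell_k,r_k\rangle>0$, the derivative $\psi'(k)$ exists. It is continuous by convexity, and $\psi'(0)=0$ because $\psi\ge0=\psi(0)$.

\emph{Upper bound.} By the first step, $k_a$ exists and is positive. By convexity, $I(a)=k_aa-\psi(k_a)$. Markov's inequality and \eqref{eq:mgf} give \eqref{eq:tail}. If $\cK=\R$ and $a>a_+$, use instead $\psi(k)\le ka_+$ with arbitrarily large $k$. This shows that both sides of \eqref{eq:exact} equal $-\infty$.

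\emph{Lower bound.} We use the change of measure from the G\"artner--Ellis theorem. Take $a'\in(a,a_+)$ and $k=k_{a'}$, and let $\mathbb Q_t$ be the probability measure proportional to $\e^{kS_t}\Pp^\nu$. By Theorem~\ref{thm:mgf}, for small $|h|$,
\[
t^{-1}\log\E_{\mathbb Q_t}[\e^{hS_t}]\longrightarrow\psi(k+h)-\psi(k).
\]
Since $\psi'(k)=a'$, Markov's inequality shows that $\mathbb Q_t(|S_t/t-a'|<\delta)\to1$ for every $\delta>0$. For $\delta<a'-a$ we conclude that
\[
\Pp^\nu(S_t\ge at)\ge(1-o(1))\,\e^{-kt(a'+\delta)}\,\E^\nu[\e^{kS_t}].
\]
Letting $\delta\downarrow0$, the lower limit in \eqref{eq:exact} is at least $-I(a')$. Finally let $a'\downarrow a$, using that the convex function $I$ is finite, hence continuous, on $(0,a_+)$.
\end{proof}

Left tails are obtained by replacing $(U,V)$ with $(-U,-V)$.

\begin{remark}[Comparison with the symmetrized bound]\label{rem:compare}
Both \eqref{eq:old} and \eqref{eq:tail} hold, so one may take their minimum. The new bound is the smaller one as soon as $t\,[I(a)-\Isym(a)]>\log C(k_a)$.

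The ratio $I/\Isym$ can be arbitrarily large, also under detailed balance. Replacing $U$ by $U-\nabla\phi$ with $\phi\in C_c^\infty$ leaves $m$ unchanged and adds the bounded term $\phi(X_0)-\phi(X_t)$ to $S_t$. So it leaves $\psi$ and $I$ unchanged. On the other hand, testing $\q_k$ with cutoffs of $\one$ gives $\Lambda(k)\ge k^2\mu(Q)$, and thus $\Isym(a)\le a^2/(4\mu(Q))$. This tends to $0$ when a non-zero $\phi$ is scaled up.
\end{remark}

\begin{remark}[Density-type functionals]
For $U=0$, Theorem~\ref{thm:tail} sharpens the exponent in Wu's inequality \cite{Wu} for non-reversible diffusions. In this case $\cK$ and $C(k)$ depend only on $\mu$, $D$ and $V$. Adding an irreversible drift can increase $I$ \cite{RS}. In the range of Theorem~\ref{thm:tail}, this gain is available at finite times, with a function $C$ that does not depend on the added drift.
\end{remark}

\section{Explicit prefactors via functional inequalities}\label{sec:explicit}

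\subsection{Poincar\'e inequality: the optimal range of tilts}

\begin{theorem}[Prefactor under a spectral gap]\label{thm:poincare}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}, let $W$ and $Q$ be bounded, and put
\[
\kappa(k)=\gap^{-1}\esssup\bigl(|k||\bar W|+k^2Q\bigr).
\]
If $\kappa(k)<1$, then $k\in\cK$ and $C(k)\le(1-\kappa(k))^{-6}$. In particular, for all $t\ge0$,
\begin{equation}\label{eq:poincare}
\E^\nu[\e^{kS_t}]\le\frac{N_\nu}{(1-\kappa(k))^6}\,\e^{t\psi(k)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(k)$. Each of $K(k)$, $\Lambda(k)$ and $\Lambda(-k)$ is at most $\kappa\gap$. By Lemma~\ref{lem:R}(i), $R(k)^2\le(1-\kappa)^{-1}$. Hence the open set $\{k:\kappa(k)<1\}$ consists of admissible tilts. The middle expression in \eqref{eq:C} is at most $(1-\kappa)^{-(7+4\kappa)/2}\le(1-\kappa)^{-6}$.
\end{proof}

The condition $\kappa<1$ cannot be relaxed, even for the displacement of a reversible diffusion that satisfies all the assumptions of \cite{BGR}.

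\begin{proposition}[Sharpness of the threshold]\label{prop:sharp}
Let $d=1$, $D=1$, $b(x)=-2\tanh x$, $U=1$ and $V=0$. Then $\gap=1$, $\kappa(k)=k^2$, and
\[
\liminf_{t\to\infty}\ \sup_\nu\frac{\E^\nu[\e^{kS_t}]}{N_\nu\,\e^{t\psi(k)}}\ \ge\
\begin{cases}(1-\kappa(k))^{-1/2},&|k|<1,\\ \infty,&1\le|k|<2.\end{cases}
\]
\end{proposition}

\begin{proof}
Here $\ps=\frac12\cosh^{-2}x$, $W=0$, $Q=1$ and $S_t=X_t-X_0$. Conjugation by $\sqrt{\ps}$ turns $-\cL$ into the P\"oschl--Teller operator $-\partial_x^2+1-2\cosh^{-2}x$, whose spectrum is $\{0\}\cup[1,\infty)$. So $\gap=1$.

Let $|k|<2$ and $f_k(x)=\e^{kx}$. Then $f_{\pm k}\in L^1(\mu)$ and $P_t^k\one=f_{-k}P_tf_k$. A one-dimensional diffusion preserves monotonicity, so $f_{-k}$ and $P_tf_k$ are monotone in opposite directions. Chebyshev's association inequality gives $M_k(t)\le\mu(f_{-k})\mu(f_k)$, and therefore $\psi(k)=0$.

The supremum in the statement thus equals $\|P_t^k\one\|$. Since $P_tf_k\to\mu(f_k)\ge1$ in $L^1(\mu)$, Fatou's lemma yields
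\[
\liminf_{t\to\infty}\|P_t^k\one\|^2\ge\mu(f_{-2k}).
\]
This integral is infinite for $|k|\ge1$. For $|k|<1$ it equals $\pi k/\sin(\pi k)=\prod_{n\ge1}(1-k^2/n^2)^{-1}$, which is at least $(1-k^2)^{-1}$.
\end{proof}

\subsection{Logarithmic Sobolev inequality and discrete spectrum: all tilts}

For bounded $W$ and $Q$, define
\begin{equation}\label{eq:sigma}
\tilde\sigma^2=2\|Q\|_{L^\infty(\mu)}+\frac{2w^2}{\gap},\qquad w=\tfrac12(\esssup W-\essinf W).
\end{equation}
The next lemma adapts the Hoeffding-type estimate for densities in \cite{GLWY}.

\begin{lemma}[Quadratic bound]\label{lem:hoeffding}
If $W$ and $Q$ are bounded, then $\Lambda(k)\le\tilde\sigma^2k^2/2$ for all $k\in\R$.
\end{lemma}

\begin{proof}
Let $\|f\|=1$, and let $c$ be the midpoint of $[\essinf W,\esssup W]$. Then
\[
|\mu(\bar Wf^2)|=|\mu((W-c)(f^2-1))|\le w\,\|f-1\|\,\|f+1\|=2w\sqrt{\Var_\mu(f)} .
\]
By \eqref{eq:PI}, $k\mu(\bar Wf^2)-\cE(f)\le\sup_{x\ge0}(2|k|wx-\gap x^2)=k^2w^2/\gap$. It remains to add $k^2\mu(Qf^2)\le k^2\|Q\|_{L^\infty(\mu)}$.
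\end{proof}

\begin{theorem}[Exact exponent for all tilts]\label{thm:lsi}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}, suppose that $\Lambda$ is finite on $\R$. If $\cL_S$ has discrete spectrum, or if \eqref{eq:LSI} holds, then $\cK=\R$. Under \eqref{eq:LSI},
\[
\log C(k)\le\frac{9\Lambda(2k)+(\log3)\,[\Lambda(k)+\Lambda(-k)]}{\ls}.
\]
If \eqref{eq:LSI} holds and $W$ and $Q$ are bounded, then for all $k\in\R$ and $t\ge0$,
\begin{equation}\label{eq:lsibound}
\E^\nu[\e^{kS_t}]\le N_\nu\exp\Bigl(t\psi(k)+\frac{20\,\tilde\sigma^2k^2}{\ls}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $K(k)\le\Lambda(2k)<\infty$, parts (iii) and (ii) of Lemma~\ref{lem:R} give $\cK=\R$ in the two cases. Inserting (ii) into the last expression in \eqref{eq:C} gives the bound on $\log C(k)$. For bounded $W$ and $Q$, Lemma~\ref{lem:hoeffding} bounds its numerator by $(18+\log3)\tilde\sigma^2k^2\le20\tilde\sigma^2k^2$.
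\end{proof}

\begin{remark}[Unbounded potentials]
Under \eqref{eq:LSI}, the variational formula for the entropy gives
\[
\Lambda(k)\le\tfrac12\ls\log\mu\bigl(\e^{2(k\bar W+k^2Q)/\ls}\bigr).
\]
So $\Lambda$ is finite on $\R$ whenever $|W|+Q$ has all exponential moments. This covers every $U\in C_b^1$, with $V=0$, for every stable elliptic Ornstein--Uhlenbeck process, reversible or not, although $W$ may then grow linearly.
\end{remark}

\section{Application: Confidence intervals with the large deviation radius}\label{sec:uq}

Let $\widehat A_{n,t}$ be the mean of $n$ independent copies of $\overline A_t$, each started from $\nu$. Although \eqref{eq:poincare} holds only for a bounded range of tilts, its small-tilt counterpart yields a bound at every confidence level.

\begin{theorem}[Confidence radius]\label{thm:ci}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:obs}, let $W$ and $Q$ be bounded. For all $n\ge1$ and $t,y>0$,
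\begin{equation}\label{eq:ci}
\Pp^\nu\Bigl(\widehat A_{n,t}-m>I^{-1}\Bigl(\frac yt\Bigr)+\frac{\Delta(y)}t\Bigr)\le\bigl(N_\nu\e^{-y}\bigr)^n,
\qquad\Delta(y)=\frac{\tilde\sigma\,(5\sqrt y+3y)}{\sqrt{\gap}} .
\end{equation}
If \eqref{eq:LSI} holds, one may instead take $\Delta(y)=9\tilde\sigma\sqrt{y/\ls}$.
\end{theorem}

\begin{proof}
If $\tilde\sigma=0$, then $S_t=0$ almost surely, so assume $\tilde\sigma>0$. Put
\[
k_0=\frac1{\tilde\sigma}\sqrt{\frac{\gap}8},\qquad\beta=\frac{6\tilde\sigma^2}{\gap}.
\]
For $0<k\le k_0$, the number $\delta=2\tilde\sigma^2k^2/\gap$ is at most $1/4$. Lemmas~\ref{lem:hoeffding} and~\ref{lem:R}(i) give $R(k)^2\le(1-\delta)^{-1}$. By the first expression in \eqref{eq:C},
\[
C(k)\le\frac{\sqrt{1-\delta}}{1-2\delta}\le\e^{3\delta}=\e^{\beta k^2}.
\]
Independence, Markov's inequality and \eqref{eq:mgf} now give, for $0<k\le k_0$,
\[
\Pp^\nu\Bigl(t(\widehat A_{n,t}-m)>\frac{y+t\psi(k)}k+\beta k\Bigr)\le\bigl(N_\nu\e^{-y}\bigr)^n .
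\]
Let $k_1>0$ be arbitrary, put $k_2=\min\{k_0,\sqrt{y/\beta}\}$, and choose $k=\min\{k_1,k_2\}$. Since $\psi(k)/k$ is non-decreasing and $1/k\le1/k_1+1/k_2$,
\[
\frac{y+t\psi(k)}k+\beta k\le\frac{y+t\psi(k_1)}{k_1}+\frac y{k_2}+\beta k_2
\le\frac{y+t\psi(k_1)}{k_1}+\frac y{k_0}+2\sqrt{\beta y}.
\]
The last two terms add up to $\tilde\sigma(\sqrt8\,y+\sqrt{24y})/\sqrt{\gap}\le\Delta(y)$. The infimum of the first term over $k_1$ is $tI^{-1}(y/t)$, and \eqref{eq:ci} follows by monotone convergence.

Under \eqref{eq:LSI}, the bound \eqref{eq:lsibound} allows $k_0=\infty$ and $\beta=20\tilde\sigma^2/\ls$. The claim follows from $2\sqrt{20}<9$.
\end{proof}

Any upper bound on $\psi$, even one derived asymptotically, can be inserted into \eqref{eq:ci} without changing $\Delta$. The invariance noted in Remark~\ref{rem:compare} provides one.

\begin{corollary}[A radius in terms of supremum norms]
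In the setting of Theorem~\ref{thm:ci}, let $\tilde\sigma_\phi$ be the constant \eqref{eq:sigma} of the pair $(U-\nabla\phi,V)$, and let $\tilde\sigma_*=\inf_{\phi\in C_c^\infty}\tilde\sigma_\phi$. Fix $\alpha\in(0,1)$ and put $y=n^{-1}\log(2/\alpha)+\log N_\nu$. With probability at least $1-\alpha$,
\[
|\widehat A_{n,t}-m|\le\tilde\sigma_*\sqrt{\frac{2y}t}+\frac{\Delta(y)}t .
\]
\end{corollary}

\begin{proof}
By Remark~\ref{rem:compare}, \eqref{eq:LP} and Lemma~\ref{lem:hoeffding}, $\psi(k)\le\tilde\sigma_*^2k^2/2$ for all $k\in\R$. Hence $I^{-1}(y/t)\le\tilde\sigma_*\sqrt{2y/t}$, both for $(U,V)$ and for $(-U,-V)$. Apply \eqref{eq:ci} to each pair and add the two probabilities.
\end{proof}

\begin{remark}[The growth of $\Delta$ has the optimal order]
Take $d=1$, $D=1$, $V=0$, $n=1$, $\nu=\mu$ and $U=\phi_j'$, where $\phi_j(x)=j\tanh(x/j)$. Then $\tilde\sigma^2=2$, and $I^{-1}=0$ because $S_t$ is bounded. Let $t\to\infty$ and then $j\to\infty$ in \eqref{eq:ci}. Any valid $\Delta$ must satisfy $\Pp(Y'-Y>\Delta(y))\le\e^{-y}$ for independent $Y,Y'$ with law $\mu$. As $y\to\infty$, this forces linear growth for the diffusion of Proposition~\ref{prop:sharp}. For the Ornstein--Uhlenbeck process, which satisfies \eqref{eq:LSI}, it forces growth of order $\sqrt y$.
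\end{remark}

\section{Conclusion}

\subsection{Summary}
For admissible tilts, the symmetrized generator is needed only to bound a time-independent prefactor, and the exponent of the finite-time inequality is the exact one. For bounded $W$ and $Q$, a Poincar\'e inequality gives this on the range $\kappa<1$, which is optimal. A logarithmic Sobolev inequality or a discrete spectrum extends it to all tilts.

\subsection{Open questions}
The smallest power of $(1-\kappa)^{-1}$ for which \eqref{eq:poincare} holds lies between $1/2$ and $6$, and we have not determined it. The proof relies on the Dirichlet form controlling the ratio of the $L^2$ and $L^1$ norms. It therefore does not cover hypocoercive or sub-geometrically ergodic dynamics, for which a substitute for \eqref{eq:R} would be needed.

\begin{thebibliography}{99}\small
\bibitem{BG} R. Bebon and A. Godec. Thermodynamic concentration inequalities: controlling uncertainty in finite-time and small-sample thermodynamic inference. arXiv:2609.04162 (2026).
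\bibitem{BGR} R. Bebon, A. Godec and A. Rohde. Concentration of additive functionals of Stratonovich-type. arXiv:2609.01581 (2026).
\bibitem{BR} J. Birrell and L. Rey-Bellet. \emph{Quart. Appl. Math.} (2025), doi:10.1090/qam/1732.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180 (1982), 225--234.
\bibitem{BD} W. Bryc and A. Dembo. Large deviations and strong mixing. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 549--569.
\bibitem{CG} P. Cattiaux and A. Guillin. Deviation bounds for additive functionals of Markov processes. \emph{ESAIM Probab. Stat.} 12 (2008), 12--29.
\bibitem{CT} R. Chetrite and H. Touchette. Nonequilibrium Markov processes conditioned on large deviations. \emph{Ann. Henri Poincar\'e} 16 (2015), 2005--2057.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
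\bibitem{GM} A. Galkin and M. Mariani. Asymptotic properties of random homology induced by diffusion processes. arXiv:2406.17683 (2024).
\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97 (1975), 1061--1083.
\bibitem{GLWY} A. Guillin, C. L\'eonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144 (2009), 669--695.
\bibitem{HL} D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930 (2024).
\bibitem{KM1} I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.} 13 (2003), 304--362.
\bibitem{KM2} I. Kontoyiannis and S. P. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.} 10 (2005), 61--123.
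\bibitem{Lez} P. Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.} 5 (2001), 183--201.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23 (2013), 1062--1097.
\bibitem{MA} V. Moulos and V. Anantharam. Optimal Chernoff and Hoeffding bounds for finite state Markov chains. arXiv:1907.04467 (2019).
\bibitem{Ouh} E. M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem{RS} L. Rey-Bellet and K. Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. \emph{Nonlinearity} 28 (2015), 2081--2103.
\bibitem{Wang} F.-Y. Wang. Functional inequalities for empty essential spectrum. \emph{J. Funct. Anal.} 170 (2000), 219--245.
\bibitem{WH} S. Watanabe and M. Hayashi. Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing. \emph{Ann. Appl. Probab.} 27 (2017), 811--845.
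\bibitem{Wu} L. Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 435--445.
\bibitem{Zhu} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444 (2026).
\end{thebibliography}

\end{document}
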